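\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Abstinence and prevalence with two types: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{heinsalu2019} determines how stable equilibria respond to preferences and infection rates in a short-run model of partner choice with two types and quadratic payoffs. This note gives a shorter, self-contained proof of his full result. In a suitable coordinate, equilibria with both types active are the points where a line meets a convex curve. Preferences move only the line, and infection rates only the curve. One inequality then yields the effects of single parameters, the effect of a joint change in preferences, and the changes in the set of stable equilibria.
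\end{abstract}

A campaign for abstinence can make the average partner more dangerous. If low-risk people withdraw proportionally more than high-risk people, then the pool of partners worsens, which prompts further withdrawal. Treatment sets off the same feedback in the opposite direction. The main result of \citet{heinsalu2019} makes this contrast precise for stable equilibria, assuming two types, quadratic payoffs and infection rates that do not respond to behaviour. This note proves that result by a change of variable.

The variable is the activity of the low-risk type divided by the gap between the activities of the two types. Each value of it determines two levels of prevalence: the one that people must expect in order to choose activities in that proportion, and the one that results when they do. The first is a linear function that does not involve infection rates. The second is a decreasing convex function that does not involve preferences. When both types are active, equilibrium means that the two are equal.

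Every parameter change in the result, taken in the appropriate direction, raises the line or lowers the curve. At an old intersection, the line is then above the curve. It must cut the curve again further to the right, where prevalence is lower, and convexity makes this new equilibrium stable. The only other possible equilibrium has the low-risk type inactive and is known explicitly.

\subsection*{Literature}

The model, the feedback through the pool and the resulting multiplicity of equilibria are due to \citet{kremer1996}. The observation that abstinence by people with few partners worsens the pool goes back to \citet{whitaker1992} and \citet{kremer1994}.

The result proved below is Proposition~3 of \citet{heinsalu2019}, and his is the only earlier proof of it known to the present author.\footnote{An expanded version was published as \citet{heinsalu2021}. Its text was not available to the author, so numbering and comparisons refer to the 2019 version.} He studies the zeroes of a piecewise quadratic function of prevalence. He applies results of \citet{milgrom1994} once to move the stable zeroes and once to track their appearance and disappearance. A second auxiliary function, with two extra parameters, enters his treatment of the joint change in preferences, and Kremer's classification of equilibria bounds the number of zeroes. Here one comparison replaces these steps, and neither outside result is needed. The comparison also covers finite changes in several parameters at once.

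The ideas behind the argument have precedents. Heinsalu already writes prevalence in terms of the ratio of the two activities. The coordinate used here is a transform of that ratio, chosen to make the preference side linear. Drawing adverse selection as a demand curve meeting a falling average cost curve follows \citet{einav2010}. The comparison of slopes that decides stability is the cobweb condition \citep{ezekiel1938}. The use of stability to sign comparative statics is the correspondence principle of \citet{samuelson1947}, and comparing solutions by shifting a function pointwise is the method of \citet{milgrom1994}.

\section{Partner choice when risk is private information}

The setting is that of \citet{heinsalu2019}. Types $k\in\{H,L\}$ have population shares $\alpha_k>0$ summing to one, infection rates $Y_H>Y_L\geq0$ and benefits from matching $\theta_H>\theta_L>0$. When type $k$ matches with probability $i_k\in[0,1]$, prevalence in the pool is
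\begin{equation}\label{W}
W=\frac{\alpha_Hi_HY_H+\alpha_Li_LY_L}{\alpha_Hi_H+\alpha_Li_L},
\end{equation}
with $W=Y_H$ if nobody is active. Taking $W$ as given, type $k$ maximises $(\theta_k-W)i_k-\psi i_k^2$, where $\psi>0$ and $2\psi\geq\theta_H-Y_L$. The best response to any $W\geq Y_L$ is therefore
\begin{equation}\label{BR}
i_k=\frac{\max\{0,\theta_k-W\}}{2\psi}.
\end{equation}

For real $W$, let $w(W)\in[Y_L,Y_H]$ be the result of substituting \eqref{BR} into \eqref{W}. An \emph{equilibrium} is a fixed point $W^*$ of $w$, with activities $i_k^*$ given by \eqref{BR}. It is \emph{both-active} if $W^*<\theta_L$ and \emph{$L$-inactive} otherwise. It is \emph{stable} if $|w'(W^*)|<1$. As in Heinsalu's proof, $w'$ is the right derivative at the kink $W=\theta_L$.

\section{The effects of preferences and infection rates on the pool}

This section first describes the equilibria as intersections and then states their comparative statics. For $t\geq0$, define
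\begin{align}
D(t)&:=\theta_L-(\theta_H-\theta_L)\,t,\label{D}\\
P(t)&:=\frac{\alpha_H(1+t)Y_H+\alpha_LtY_L}{\alpha_H+t}
=\alpha_HY_H+\alpha_LY_L+\frac{\alpha_H\alpha_L(Y_H-Y_L)}{\alpha_H+t}.\label{P}
\end{align}
Thus $P(t)$ is the prevalence \eqref{W} when $i_L/i_H=t/(1+t)$. It is positive, convex and strictly decreasing, with $P(0)=Y_H$. The gap $G:=D-P$ is therefore concave and tends to $-\infty$.

\begin{lemma}\label{lem}
(a) An $L$-inactive equilibrium exists iff $\theta_L\leq Y_H$. It is stable and has $W^*=Y_H$.
\\ (b) The both-active equilibria are the values $W^*=P(t)<Y_H$ at the zeroes $t>0$ of $G$. Such an equilibrium is stable iff $G'(t)<0$.
\\ (c) At most one both-active equilibrium is stable. If $G(s)>0$ for some $s\geq0$, then this equilibrium exists and has $t>s$.
\end{lemma}
\begin{proof}
(a) On $[\theta_L,\infty)$, the function $w$ equals the constant $Y_H$.

(b) Each $W<\theta_L$ is $D(t)$ for exactly one $t>0$. Then \eqref{BR} gives $i_L/i_H=t/(1+t)$, so $w(D(t))=P(t)$. Hence $W$ is a fixed point iff $G(t)=0$. As $P'$ and $D'$ are negative, $w'=P'/D'$ is positive, and is below one iff $G'<0$.

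(c) A concave function has at most one zero with negative slope. If $G(s)>0$, then $G$ has a zero $t>s$, and concavity gives $G'(t)\leq -G(s)/(t-s)<0$.
\end{proof}

In particular, a stable equilibrium always exists, because either $\theta_L\leq Y_H$ or $G(0)>0$.

Fix $\alpha_k$ and $\psi$. Call a nonzero change in $(\theta_H,\theta_L,Y_H,Y_L)$, within the assumptions of the model, \emph{favourable} if
\[
\theta_L\text{ does not fall, and none of }\ \theta_H-\theta_L,\ Y_H,\ Y_L\ \text{ rises.}
\]
A stable equilibrium is compared with the stable equilibrium of the same kind after the change. If an $L$-inactive equilibrium ceases to exist, then it may be compared with any new equilibrium.\footnote{The stable both-active equilibrium is smooth in the parameters by the implicit function theorem, since $G'\neq0$ there. The $L$-inactive one is smooth unless $Y_H\in\{\theta_L,\theta_H\}$. At those boundaries, the signs below apply to every one-sided derivative that exists, because the proof compares finite changes.}

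\begin{prop}[\citealp{heinsalu2019}, Proposition 3]\label{main}
\leavevmode
\\ (i) At every stable equilibrium, for all $k,\hat k\in\{H,L\}$,
\[
\frac{dW^*}{dY_k}\geq0,\quad \frac{di_k^*}{dY_{\hat k}}\leq0,\qquad
\frac{dW^*}{d\theta_L}\leq0,\quad \frac{di_k^*}{d\theta_L}\geq0,\qquad
\frac{dW^*}{d\theta_H}\geq0,\quad \frac{di_L^*}{d\theta_H}\leq0.
\]
(ii) If both benefits rise, $\theta_H$ by no more than $\theta_L$, then at every stable equilibrium $W^*$ weakly falls and both $i_k^*$ weakly rise. These effects are strict if the equilibrium is both-active.
\\ (iii) At an $L$-inactive equilibrium, $dW^*/d\theta_H=0$ and $di_H^*/d\theta_H\geq0$.
\\ (iv) Suppose that a favourable change, such as a rise in $\theta_L$ or a fall in $\theta_H$, $Y_H$ or $Y_L$, alters the set of stable equilibria. Then the set loses its greatest element or gains an element below all the old ones. This holds whether or not an equilibrium that merely moves is counted as a new one.
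\end{prop}

The Appendix contains the proof. Part (ii) cannot be strict in general, because $W^*=Y_H$ as long as the low type stays out. Part (iv) makes explicit Heinsalu's standing restriction to stable equilibria. Example~\ref{ex} in the Appendix shows that the restriction is needed.

The equilibrium payoff of type $k$ is $\psi (i_k^*)^2$, so welfare moves with activity. Reversing the change in (ii) gives the effect of abstinence: along the stable both-active equilibrium, an equal cut in the two benefits raises prevalence and harms both types.

\section{Discussion}

\citet{heinsalu2019} remarks that the condition in (ii) can be relaxed. The line and the curve show by exactly how much for prevalence. Start from the stable both-active equilibrium, with coordinate $t_0$ and activities $i_{k0}^*$. Hold infection rates fixed and raise each $\theta_k$ by $\epsilon_k\geq0$, within the assumptions of the model. Then an equilibrium with strictly lower prevalence exists after the change iff
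\begin{equation}\label{sharp}
i_{H0}^*\,\epsilon_L>i_{L0}^*\,\epsilon_H.
\end{equation}
Indeed, $P$ is unchanged, so the question is whether the new $G$ has a zero beyond $t_0$. The change adds $(1+t)\epsilon_L-t\epsilon_H$ to $G(t)$, and \eqref{sharp} says that this affine function is positive at $t_0$. If it is, then Lemma~\ref{lem}(c) supplies the zero. If it is not, then, being nonnegative at $0$, it is nonpositive beyond $t_0$. The old $G$ is negative there by concavity, so the new one is too.

The quadratic cost of matching is what makes $D$ a line, and having two types is what allows one number to describe the composition of the pool. No claim is made here about other costs, more types, or the long run in which infection rates respond to behaviour.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{main}]
Take a favourable change, with subscript $0$ before it and $1$ after. By \eqref{D} and the first expression in \eqref{P}, at every $t>0$ we have $D_1\geq D_0$ and $P_1\leq P_0$, at least one of them strictly. So if $t_0$ is the coordinate of any old both-active equilibrium, then $G_1(t_0)>G_0(t_0)=0$. By Lemma~\ref{lem}(c), the new stable both-active equilibrium exists and has $t_1>t_0$. Therefore
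\begin{equation}\label{key}
W_1^*=P_1(t_1)<P_1(t_0)\leq P_0(t_0)=W_0^*.
\end{equation}
If instead the old equilibrium is $L$-inactive, then every new one has $W_1^*\leq Y_{H1}\leq Y_{H0}=W_0^*$. In either case, by \eqref{BR}, activity weakly rises for each type whose $\theta_k$ has not fallen, and strictly in the first case. This proves (ii). It also proves (i), because lowering $Y_k$, raising $\theta_L$ and lowering $\theta_H$ are each favourable. Part (iii) follows from $W^*=Y_H$ and \eqref{BR}.

For (iv), a favourable change cannot destroy the stable both-active equilibrium, as just shown. It cannot create the $L$-inactive one, which requires $\theta_L\leq Y_H$. Apart from movement, then, the only possible alterations are the loss of the $L$-inactive equilibrium, which is the greatest, and the gain of the both-active one, which lies below $Y_{H0}$ and is a new smallest. If movement counts too, then a moved both-active equilibrium is a new smallest by \eqref{key}, and a moved $L$-inactive one has $Y_{H1}<Y_{H0}$, so that the old greatest element is lost.
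\end{proof}

\begin{example}\label{ex}
Set $\psi=1$, $\alpha_k=0.5$, $Y_L=0$, $Y_H=0.8$, $\theta_L=0.7$, and lower $\theta_H$ from $1$ to $0.9$. Then $G_1(t)=-0.2(t-0.5)^2/(t+0.5)$ and $G_0(t)=G_1(t)-0.1t$. The set of all equilibria changes from $\{0.8\}$ to $\{0.6,0.8\}$. The added equilibrium is a tangency, with $w'(0.6)=1$, so no stable equilibrium appears or disappears.
\end{example}

\end{document}
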